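\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\vps}{\boldsymbol{\varepsilon}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\centerline{\bf\Large Minima and Maxima of Complete and Incomplete Stationary Samples}
\smallskip
\centerline{\bf\Large with Observations Missing at Random}
\vspace{0.8cm}
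\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Hashorva and Weng \cite{HW} found the joint limit law of the minima and
maxima of a weakly dependent stationary sample and of its observed part, when the pattern of
missing values is independent of the data and the observed proportion converges in probability.
We replace independence by Rubin's assumption of missingness at random and one quantitative
condition. This condition weighs the mutual information between pattern and data against the
predictability of an extreme value from the other values. It holds automatically if the pattern is
independent of the data, and also if the data are iid. For $\rho$-mixing Markov sequences it
determines exactly which regularly growing bounds on the mutual information guarantee the limit
law. For dependent Gaussian sequences whose spectral density and its reciprocal are in
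$L\log^2L$, the critical growth exponent of the mutual information is the variance of
Kolmogorov's interpolation error.

\medskip
\noindent{\bf Key words}: incomplete sample; missing at random; maxima and minima; mutual
information; Markov sequence; Gaussian sequence.

\section{Introduction}

Consider a strictly stationary sequence $\vX=\{X_j,j\in\mathbb Z\}$ whose marginal distribution
function $F$ satisfies
\begin{equation}\label{eqA}
\lim_{n\to\infty}F^n(u_n(x))=G(x),\qquad
\lim_{n\to\infty}\overline F^{\,n}(v_n(y))=\overline H(y),\qquad x,y\in\mathbb R .
\end{equation}
Here $u_n(x)=a_nx+b_n$ and $v_n(y)=c_ny+d_n$ with $a_n,c_n>0$, the distribution functions $G,H$
are non-degenerate, and $\overline F=1-F$, $\overline H=1-H$. Write $M_n$ and $m_n$ for the
largest and the smallest of $X_1,\ldots,X_n$. Davis \cite{Davis} proved that $(M_n,m_n)$ has the
same limit law as in the iid case under a mixing condition $D$ and an anti-clustering
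condition $D'$.

Now let $X_i$ be recorded if $\varepsilon_i=1$ and lost if $\varepsilon_i=0$, where
$\vps=\{\varepsilon_i,i\ge1\}$ are random indicators such that
\begin{equation}\label{eqP}
\frac{S_n}{n}:=\frac1n\sum_{i=1}^n\varepsilon_i\to\cP\quad\text{in probability}
\end{equation}
for some random variable $\cP$. The extremes of the recorded values among $X_1,\ldots,X_n$ are
denoted by $M_n(\vps)$ and $m_n(\vps)$, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.
The limit law of $(M_n(\vps),M_n)$ is due to Mladenovi\'c and Piterbarg \cite{MP} for constant
$\cP$ and to Krajka \cite{Krajka} for random $\cP$. Minima were included in \cite{PWN} and, for
random $\cP$, by Hashorva and Weng \cite{HW}. For $x_2<x_1$ and $y_1<y_2$ put
$$P_n(\vps)=\pk{m_n(\vps)>v_n(y_2),\ M_n(\vps)\le u_n(x_2),\ m_n>v_n(y_1),\ M_n\le u_n(x_1)}.$$
The main theorem of \cite{HW} says that
\begin{equation}\label{eqHW}
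\lim_{n\to\infty}P_n(\vps)=
\E\Bigl\{\bigl(G(x_2)\overline H(y_2)\bigr)^{\cP}\bigl(G(x_1)\overline H(y_1)\bigr)^{1-\cP}\Bigr\}
\end{equation}
if conditions $D$ and $D'$ hold and $\vps$ is independent of $\vX$.

Other work treats strongly dependent Gaussian sequences and their order statistics
\cite{HPW,FTY}, autoregressive and linear processes \cite{GMS,GM}, non-stationary random fields
\cite{PP,ZT}, and random replacement of lost values \cite{LT}. As far as we know, all results of
the type \eqref{eqHW} keep the indicators independent of the data. This excludes, for instance, a
gauge whose failures or sampling schedule react to its own readings. The standard model for such
situations is missingness at random (MAR), introduced by Rubin \cite{Rubin}: the probability of a
pattern may depend in any way on the values which that pattern reveals.

In this paper we extend the theorem of \cite{HW} to MAR indicators. For iid data \eqref{eqHW}
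turns out to hold for every MAR mechanism satisfying \eqref{eqP}. For dependent data the recorded
values may betray where the extremes are, so some restriction is needed. We express it through the
mutual information $I_n$ between $(\varepsilon_1,\ldots,\varepsilon_n)$ and $\vX$; the setting of
\cite{HW} is $I_n=0$. For $\rho$-mixing Markov sequences our restriction on the growth of $I_n$
is the best possible. For dependent Gaussian sequences with unit variance, under an integrability
condition on the spectral density, \eqref{eqHW} holds if $I_n=O(n^\gamma)$ with $\gamma<\sigma^2$
and can fail if $\gamma>\sigma^2$, where $\sigma^2=\mathrm{Var}(X_0\mid X_j,j\ne0)$. For general
stationary sequences we prove only sufficiency.

The method of \cite{Krajka,HW} conditions on $\vps$, which under MAR changes the law of $\vX$.
We show instead that the \emph{lost} extremes are asymptotically Poisson given the recorded data,
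and then cancel them from the complete sample. Several known ideas enter. The first step is a form
of Stein's method with Papangelou intensities \cite{BB,SS}; for iid data it parallels the theory
of stopping sets of Poisson processes \cite{Zuyev}. The control of selection bias by mutual
information comes from \cite{RZ,XR}, and the cancellation uses mixing in the sense of R\'enyi
\cite{Renyi}.

The paper continues as follows. Section 2 contains the main theorem, a variant without a bound on
$I_n$, and the Markov and Gaussian cases. The lemmas and proofs are in Section 3.

\section{Main Results}

We call $(x,y)$ a \emph{level} if $G(x)\overline H(y)>0$. For a given level let
$$A_n=(-\infty,v_n(y)]\cup(u_n(x),\infty),\qquad q_n=\pk{X_0\in A_n},\qquad
\tau=-\ln G(x)-\ln\overline H(y),$$
so that $nq_n\to\tau$ by \eqref{eqA}. In \eqref{eqHW} we always take $(x_1,y_1)$ and $(x_2,y_2)$
to be levels with $x_2<x_1$, $y_1<y_2$, and we mark the corresponding quantities as
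$A_n^{(l)},q_n^{(l)},\tau_l$, $l=1,2$. Thus $A_n^{(1)}\subset A_n^{(2)}$. We first recall the
parts of the dependence conditions of \cite{Davis,HW} that will be used.

\medskip\noindent{\bf Definition} (Conditions $D$ and $D'$). For disjoint
$T_1,T_2\subset\{1,\ldots,n\}$ let $C(T_1,T_2)$ be the event that $X_i\notin A_n^{(l)}$ for all
$i\in T_l$, $l=1,2$. Condition $D$ requires $l_n=o(n)$ and $\alpha_n\to0$ such that
$$\bigl|\pk{C(T_1,T_2)\cap C(T_1',T_2')}-\pk{C(T_1,T_2)}\pk{C(T_1',T_2')}\bigr|\le\alpha_n$$
whenever $\min(T_1'\cup T_2')-\max(T_1\cup T_2)\ge l_n$. Condition $D'$ requires
$$\lim_{k\to\infty}\limsup_{n\to\infty}\ n\sum_{j=1}^{[n/k]}
\pk{X_0\in A_n^{(2)},X_j\in A_n^{(2)}}=0 .$$

\noindent{\bf Definition} (MAR). Let $\vps^n=(\varepsilon_1,\ldots,\varepsilon_n)$. The sequence
$\vps$ is MAR if, for every $n$ and $\vb\in\{0,1\}^n$, the conditional probability
$\pk{\vps^n=\vb\mid\vX}$ is almost surely a function of the variables $X_j$,
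$j\in\mathbb Z\setminus\{1\le i\le n:\beta_i=0\}$.

\medskip
Let $I_n=I(\vps^n;\vX)$ be the mutual information, that is, the relative entropy of the law of
$(\vps^n,\vX)$ with respect to the product of its marginals. It is at most the entropy of
$\vps^n$, so $0\le I_n\le n\ln2$. We measure the predictability of extremes at a given level by
$$p_{n,i}=\pk{X_i\in A_n\mid X_j,\ j\ne i},\qquad
\Delta_n(t)=n\,\E\,\varphi_t(p_{n,0}-q_n),\qquad \varphi_t(z)=\min(|z|,tz^2),\quad t\ge0 .$$
The function $\varphi_t$ is $2$-Lipschitz, and $\varphi_{st}\le s\varphi_t$ for $s\ge1$.

\medskip\noindent{\bf Definition} (Decoupling constants). Numbers $\Lambda_n\ge1$ are decoupling
constants at a given level if, possibly on an enlarged probability space, there are integrable
random variables $Y_{n,1},\ldots,Y_{n,n}$ such that $\sum_{i=1}^n\E|Y_{n,i}-p_{n,i}|\to0$ and
\begin{equation}\label{eqB}
\ln\E\exp\Bigl(\sum_{i=1}^ng_i(Y_{n,i})\Bigr)\le\Lambda_n\sum_{i=1}^n\E g_i^2(Y_{n,i})
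\end{equation}
for all measurable $g_i$ with $|g_i|\le1/\Lambda_n$ and $\E g_i(Y_{n,i})=0$.

\medskip
This definition puts no restriction on $\vX$, because $\Lambda_n=n$ always works. Lemma
\ref{leDec} gives much smaller constants for Markov, $\beta$-mixing and Gaussian sequences under
the conditions stated there. Our main theorem is the following.

\begin{theo}\label{thMain}
Let $\vX$ be strictly stationary and satisfy \eqref{eqA}. Let $\vps$ be MAR and satisfy
\eqref{eqP}, and let $J_n\ge I_n$. Suppose that at each of the levels $(x_1,y_1)$, $(x_2,y_2)$
there are decoupling constants $\Lambda_n$ with
\begin{equation}\label{eqC}
\lim_{n\to\infty}\Delta_n(\Lambda_nJ_n)=0 .
\end{equation}
Then \eqref{eqHW} holds in each of the following two cases:

(i) conditions $D$ and $D'$ are satisfied;

(ii) $\inf_nJ_n>0$.
\end{theo}

\noindent{\bf Remarks}: a) If $\vps$ is independent of $\vX$, then it is MAR and \eqref{eqC}
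holds with $J_n=0$. Hence case (i) contains the theorem of \cite{HW}.\\
b) If the $X_j$ are iid, then $\Delta_n\equiv0$. Taking $J_n=n$ in case (ii), we get \eqref{eqHW}
for every MAR sequence satisfying \eqref{eqP}.\\
c) The theorem remains true if $\vX$ is replaced by $(X_1,\ldots,X_n)$ both in the definition of
MAR and in that of $I_n$. This is the finite-sample form of MAR. It is treated at the end of the
proof.\\
d) No unbounded allowance of information, however slowly it grows, can replace MAR. Let the $X_j$
be iid with continuous $F$ and let $0<J_n\uparrow\infty$. Choose $n_0<n_1<\cdots$ with
$n_{k-1}/n_k\to0$ and $k\ln2\le J_{n_{k-1}}$. Record all $i\le n_0$, and in $(n_{k-1},n_k]$ record
the indices that have the same parity as the position of the maximum over this interval. Then
$I_n\le J_n$ and $\cP=1/2$. But $\pk{M_{n_k}(\vps)=M_{n_k}}\to1$, so \eqref{eqHW} fails.\\
e) Suppose that the expected number of $i<n$ with $\varepsilon_i\ne\varepsilon_{i+1}$ is at most
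$R_n\in[1,n]$. An indicator with mean $s$ has entropy at most $s\ln(e/s)$, which is increasing and
concave on $(0,1]$. Hence $I_n\le\ln2+R_n\ln(en/R_n)$. In this way \eqref{eqC} can be checked by
counting the gaps in the record, whatever their lengths.

\medskip
Without a bound on $I_n$, the recorded proportion of the sample has to be replaced by the recorded
part of the total risk $\sum_ip_{n,i}$.

\begin{theo}\label{thRisk}
Let $\vX$ be strictly stationary and satisfy \eqref{eqA}, and let $\vps$ be MAR. Suppose that at
the level $(x_l,y_l)$, $l=1,2$, we have $n\E p_{n,0}^2\to0$ and
\begin{equation}\label{eqRisk}
\sum_{i=1}^np_{n,i}\to\tau_l,\qquad\sum_{i=1}^n(1-\varepsilon_i)p_{n,i}\to\Theta_l
\qquad\text{in probability}
\end{equation}
for some random variable $\Theta_l$. Then
$\lim_{n\to\infty}P_n(\vps)=\E\exp\bigl(-(\tau_2-\Theta_2)-\Theta_1\bigr)$.
\end{theo}

We turn to the sharpness of \eqref{eqC}. A \emph{budget} is a positive non-decreasing sequence
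$J_n\to\infty$ with $\sup_nJ_{2n}/J_n<\infty$. It is \emph{safe} for $\vX$ if \eqref{eqHW} holds
at all pairs of levels for every MAR sequence $\vps$ that satisfies \eqref{eqP} and $I_n\le J_n$,
$n\ge1$. Here $\vps$ may be defined on an enlarged probability space. Recall that $\vX$ is
$\rho$-mixing if the maximal correlation between $\sigma(X_j,j\le0)$ and $\sigma(X_j,j\ge k)$ tends
to zero as $k\to\infty$.

\begin{theo}\label{thMarkov}
Let $\vX$ be a strictly stationary $\rho$-mixing Markov sequence of finite order satisfying
\eqref{eqA}. A budget $J_n$ is safe if and only if $\Delta_n(J_n)\to0$ at every level. In
particular, \eqref{eqHW} holds for all MAR sequences satisfying \eqref{eqP} if and only if
$n\E|p_{n,0}-q_n|\to0$ at every level.
\end{theo}

Next let $\vX$ be a centered stationary Gaussian sequence with unit variance and correlations
$\rho_h=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ih\lambda}f(\lambda)\,d\lambda$. Assume that $f$ is
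not almost everywhere constant (the iid case is settled by Remark b)) and that
\begin{equation}\label{eqSpec}
\int_{-\pi}^\pi w(\lambda)\ln^2w(\lambda)\,d\lambda<\infty,\qquad w=f+1/f .
\end{equation}
We use the classical constants $a_n=c_n=(2\ln n)^{-1/2}$ and
$b_n=-d_n=1/a_n-a_n(\ln\ln n+\ln4\pi)/2$, for which $G(x)=\overline H(-x)=\exp(-e^{-x})$. Put
$$\sigma^2=\mathrm{Var}(X_0\mid X_j,\ j\ne0),\qquad
\sigma_r^2=\mathrm{Var}(X_0\mid X_j,\ 0<|j|\le r),$$
so that $\sigma_r\downarrow\sigma$. By Kolmogorov's interpolation theorem (see \cite{Rozanov}),
$\sigma^{-2}=\frac1{2\pi}\int_{-\pi}^{\pi} d\lambda/f(\lambda)$, and the interpolation error
$X_0-\E\{X_0\mid X_j,j\ne0\}$ corresponds to $\sigma^2/f$ under the spectral isometry. In
particular $0<\sigma<1$.

\begin{theo}\label{thGauss}
Let $\vX$ be a Gaussian sequence as above, with non-constant $f$ satisfying \eqref{eqSpec}, and
let $J_n$ be a budget.

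(i) The budget is safe if
\begin{equation}\label{eqThr}
\lim_{n\to\infty}\frac{\sigma^2\ln n-\ln J_n}{\sqrt{\ln n}}=+\infty .
\end{equation}

(ii) It is not safe if $\limsup_{n\to\infty}\ln J_n/\ln n>\sigma^2$.

(iii) If in addition $\sigma_r^2-\sigma^2=O(1/\sqrt{\ln r})$, then it is safe if and only if
\eqref{eqThr} holds. The additional assumption is satisfied whenever $f/(1+f)$ agrees almost
everywhere with a H\"older continuous $2\pi$-periodic function.
\end{theo}

\noindent{\bf Example}. Part (iii) applies to all dependent Gaussian ARMA sequences, and to
fractional ARIMA sequences with $0<|d|<1/2$, provided that the two polynomials have no zeros on
the unit circle. For the AR(1) sequence with $\rho_h=\rho^{|h|}$, $0<\rho<1$, the critical
exponent is
$$\sigma^2=\frac{1-\rho^2}{1+\rho^2}.$$
By Remark e), a MAR mechanism satisfying \eqref{eqP} that produces on average $O(n^\gamma)$ gaps,
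$\gamma<\sigma^2$, obeys \eqref{eqHW}. For $\gamma>\sigma^2$ the mechanism in the proof of (ii)
deletes on average at most $n^\gamma$ values and violates \eqref{eqHW}.

For the same sequence, let $\varepsilon_i=0$ exactly when $i$ is even and $X_{i-1}>0$. This is MAR
with $\cP=3/4$. Split $p_{n,i}=p_{n,i}^++p_{n,i}^-$ according to the upper and the lower part of
$A_n$. By the proof of (i), Lemma \ref{leInf} below applies to deterministic patterns. It gives
$n\E p_{n,0}^2\to0$, $\sum_ip_{n,i}\to\tau$ and, on letting $y\to-\infty$,
$\sum_{i\text{ even}}p_{n,i}^+\to e^{-x}/2$ in $L^1$. Since $\rho>0$, both
$n\pk{X_0>u_n(x),X_{-1}\le0}$ and $n\pk{X_0\le v_n(y),X_{-1}>0}$ tend to zero. Thus
\eqref{eqRisk} holds with $\Theta_l=e^{-x_l}/2$, and
$$P_n(\vps)\to G^{1/2}(x_2)\,G^{1/2}(x_1)\,\overline H(y_2).$$
The maxima behave as if half of the sample were recorded, and the minima as if all of it were.

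\section{Further Results and Proofs}

All limit statements below remain valid, with the same proofs, when $n$ runs through a
subsequence. For a fixed level we write $\chi_i=\I{X_i\in A_n}$ and $N(K)=\sum_{i\in K}\chi_i$.

We use four standard facts about the mutual information of random elements $\eta$ and $Y$; see
\cite{PW}. First, $I(\eta;Y)\le I(\eta;\vX)$ if $\eta$ and $Y$ are conditionally independent given
$\vX$. Second, $I(\eta;Y)$ is at most the expected relative entropy of the conditional law of
$\eta$ given $Y$ with respect to any fixed law. Third, if $\eta'$ is a copy of $\eta$ independent
of $Y$, then the total variation distance between the laws of $(\eta,Y)$ and $(\eta',Y)$ is at most
$\sqrt{I(\eta;Y)/2}$ (Pinsker). Fourth, for bounded measurable $g$ (Donsker--Varadhan),
\begin{equation}\label{eqDV}
\E g(\eta,Y)\le I(\eta;Y)+\ln\E e^{g(\eta',Y)} .
\end{equation}

\begin{lem}\label{lePoi}
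Fix a level and integers $0\le\ell\le n$, and let the MAR property hold for this $n$. Let
$\mathcal D=\{\ell<i\le n:\varepsilon_i=0\}$, and let $\mathcal O_{n,\ell}$ be the $\sigma$-field
generated by $\vps^n$ and $X_j\I{j\notin\mathcal D}$, $j\in\mathbb Z$. Let $V$ be the indicator of
the event that no lost value among $X_1,\ldots,X_n$ lies in $A_n$. If $\xi$ and $\theta$ are
bounded and $\mathcal O_{n,\ell}$-measurable, with $|\xi|\le1$ and $\theta\ge0$, then
$$\bigl|\E\{\xi(V-e^{-\theta})\}\bigr|\le
\E\Bigl|\sum_{i=1}^n(1-\varepsilon_i)p_{n,i}-\theta\Bigr|+n\E p_{n,0}^2+2\ell q_n .$$
\end{lem}

\prooflem{lePoi} For $0\le t\le1$ put
$$Z(t)=\prod_{j\in\mathcal D}(1-t\chi_j),\qquad
Z_i(t)=\prod_{j\in\mathcal D\setminus\{i\}}(1-t\chi_j),\qquad
\Gamma(t)=\E\{\xi e^{-(1-t)\theta}Z(t)\}.$$
Fix $\vb\in\{0,1\}^n$ and $i\in(\ell,n]$ with $\beta_i=0$. On $\{\vps^n=\vb\}$ the variable
$\Psi=\xi e^{-(1-t)\theta}Z_i(t)$ coincides with a function $\Psi_{\vb}$ of $(X_j,j\ne i)$. By MAR,
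$g_{\vb}=\pk{\vps^n=\vb\mid\vX}$ is such a function too. Therefore
$$\E\{\I{\vps^n=\vb}\Psi\chi_i\}=\E\{g_{\vb}\Psi_{\vb}\chi_i\}
=\E\{g_{\vb}\Psi_{\vb}p_{n,i}\}=\E\{\I{\vps^n=\vb}\Psi p_{n,i}\}.$$
Since $Z'(t)=-\sum_{i\in\mathcal D}\chi_iZ_i(t)$, summation over $\vb$ and $i$ gives
$$\Gamma'(t)=\E\Bigl\{\xi e^{-(1-t)\theta}
\Bigl(\theta Z(t)-\sum_{i\in\mathcal D}p_{n,i}Z_i(t)\Bigr)\Bigr\}.$$
Now $0\le Z_i(t)-Z(t)\le\chi_i$ and $\E\{p_{n,i}\chi_i\}=\E p_{n,0}^2$. Hence
$$\bigl|\E\{\xi(Z(1)-e^{-\theta})\}\bigr|=|\Gamma(1)-\Gamma(0)|
\le\E\Bigl|\sum_{i\in\mathcal D}p_{n,i}-\theta\Bigr|+n\E p_{n,0}^2 .$$
Restoring the lost indices $i\le\ell$ changes each side by at most $\ell q_n$. \QED

\begin{lem}\label{leInf}
Fix a level with decoupling constants $\Lambda_n$, and let $J_n\ge0$ satisfy
$\Delta_n(\Lambda_n(J_n+1))\to0$. Then $n\E p_{n,0}^2\to0$. Moreover, for any random vectors
$\eta=\eta^{(n)}\in\{0,1\}^n$ with $I(\eta;\vX)\le J_n$,
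$$\E\Bigl|\sum_{i=1}^n\eta_i(p_{n,i}-q_n)\Bigr|\to0 .$$
\end{lem}

\prooflem{leInf} Let $t=\Lambda_n(J_n+1)\ge1$. Since $z^2\le\varphi_t(z)$ for $|z|\le1$, we have
$n\E p_{n,0}^2\le nq_n^2+\Delta_n(t)\to0$.

Only the joint law of $Y=(Y_{n,1},\ldots,Y_{n,n})$ and $\vX$ matters in the definition of
$\Lambda_n$. We may thus take $Y$ conditionally independent of $\eta$ given $\vX$, and then
$I(\eta;Y)\le J_n$. Put $z_i=Y_{n,i}-\E Y_{n,i}$. As $\sum_i\E|z_i-(p_{n,i}-q_n)|\to0$, it suffices
to show that $\E|\sum_i\eta_iz_i|\to0$. By the Lipschitz property of $\varphi_t$,
$$\delta_n:=\sum_{i=1}^n\E\varphi_t(z_i)\to0 .$$
Fix $s\ge1$, and let $\zeta_i$ be the variable $z_i\I{|z_i|\le1/(2st)}$ minus its mean. Then
$$|\zeta_i|\le\frac1{st},\qquad\sum_i\E\zeta_i^2\le\frac{\delta_n}t,\qquad
\sum_i\E|z_i-\zeta_i|\le2\sum_i\E\varphi_{2st}(z_i)\le4s\delta_n .$$
With $\lambda=s(J_n+1)$ we have $|\lambda\zeta_i|\le1/\Lambda_n$. So \eqref{eqB}, used with both
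signs, gives for every $\vb\in\{0,1\}^n$
$$\E\exp\Bigl(\lambda\Bigl|\sum_i\beta_i\zeta_i\Bigr|\Bigr)
\le2\exp(\Lambda_n\lambda^2\delta_n/t)=2\exp\bigl(s^2(J_n+1)\delta_n\bigr).$$
By \eqref{eqDV}, $\lambda\E|\sum_i\eta_i\zeta_i|\le J_n+\ln2+s^2(J_n+1)\delta_n$. Consequently
$\E|\sum_i\eta_iz_i|\le1/s+5s\delta_n$. Let $n\to\infty$ and then $s\to\infty$. \QED

\begin{lem}\label{leDec}
The following are decoupling constants at any given level.

(a) $\Lambda_n=n$, for every stationary $\vX$.

(b) $\Lambda_n=3r_n$, if the integers $r_n\ge1$ satisfy $n\beta_{\vX}(r_n)\to0$ and
$$n\E\bigl|p_{n,0}-\pk{X_0\in A_n\mid X_j,\ 0<|j|\le r_n}\bigr|\to0,$$
where $\beta_{\vX}$ is the $\beta$-mixing coefficient of $\vX$.

(c) A constant sequence, if $\vX$ is a $\rho$-mixing Markov sequence of finite order.

(d) A sequence $\Lambda_n=O(\exp\sqrt{\ln n})$, if $\vX$ is as in Theorem \ref{thGauss}.
\end{lem}

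\prooflem{leDec} Since $e^z\le1+z+z^2$ for $|z|\le1$, inequality \eqref{eqB} follows if
\begin{equation}\label{eqH}
\E\prod_{i=1}^nf_i(Y_{n,i})\le\prod_{i=1}^n\bigl(\E f_i^{\Lambda_n}(Y_{n,i})\bigr)^{1/\Lambda_n}
\quad\text{for all measurable }f_i\ge0 .
\end{equation}

(a) Take $Y_{n,i}=p_{n,i}$ and use H\"older's inequality.

(b) Let $p_i'=\pk{X_i\in A_n\mid X_j,\ 0<|j-i|\le r_n}$. Apply Berbee's coupling lemma
\cite{Berbee} successively along each residue class modulo $3r_n$. It yields variables $Y_{n,i}$
distributed as $p_i'$, independent within each class, with
$\pk{Y_{n,i}\ne p_i'}\le\beta_{\vX}(r_n)$. Hence $\sum_i\E|Y_{n,i}-p_{n,i}|\to0$, and H\"older's
inequality over the classes gives \eqref{eqH}.

(c) We use the operator approach to Bernstein inequalities for Markov chains; compare
\cite{Lezaud}. Let $r\ge1$ be the order. By the Markov property, $Y_{n,i}=p_{n,i}$ is a function
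of $(X_j,0<|j-i|\le r)$, and hence of the state $W_i=(X_{i-r},\ldots,X_{i+r})$ of a stationary
Markov chain. Let $\|\cdot\|$ be the $L^2$ norm for the law of $W_0$. By $\rho$-mixing there is
$k$ such that the $k$-step transition operator $Q$ has norm at most $1/2$ on centered functions.
Let $g$ be centered with $|g|\le1/4$, let $h\in L^2$ have mean $\mu$, and put $h_1=Q(h-\mu)$. We
have $\E e^{2g}\le1+4\|g\|^2$, $|e^{2g}-1|\le4|g|$ and $e^{2g}\le2$. Therefore
\begin{align*}
\|e^gQh\|^2&=\mu^2\E e^{2g}+2\mu\E\{(e^{2g}-1)h_1\}+\E\{e^{2g}h_1^2\}\\
&\le\mu^2(1+4\|g\|^2)+8|\mu|\,\|g\|\,\|h_1\|+2\|h_1\|^2\\
&\le\mu^2(1+12\|g\|^2)+4\|h_1\|^2\le(1+12\|g\|^2)\|h\|^2 .
\end{align*}
So the operator $e^gQ$ has norm at most $\exp(6\|g\|^2)$. For such functions $g_1,\ldots,g_m$,
$$\E\exp\Bigl(\sum_{j=1}^mg_j(W_{jk})\Bigr)=\langle1,e^{g_1}Q\cdots e^{g_m}Q1\rangle
\le\exp\Bigl(6\sum_{j=1}^m\|g_j\|^2\Bigr).$$
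H\"older's inequality over the residue classes modulo $k$ now gives \eqref{eqB} with
$\Lambda_n=6k$.

(d) In view of (a) we may assume that $n$ is large. The sequence
$\widehat X_i=\E\{X_i\mid X_j,j\ne i\}$ is stationary Gaussian, with variance
$\kappa^2=1-\sigma^2>0$ and spectral density $\hat f=(f-\sigma^2)^2/f\le w$. With $u=u_n(x)$,
$u'=u_n(-y)$ and $h_u(z)=\oP((u-z)/\sigma)$, where $\Phi$ is the standard normal distribution
function,
\begin{equation}\label{eqp}
p_{n,i}=h_u(\widehat X_i)+h_{u'}(-\widehat X_i).
\end{equation}
Let $L=\exp\sqrt{\ln n}$. On an enlarged space write $\widehat X_i=X_i'+X_i''$, where $X'$ and
$X''$ are independent centered stationary Gaussian sequences with spectral densities
$\min(\hat f,L)$ and $(\hat f-L)_+$. By \eqref{eqSpec},
$$\delta:=\mathrm{Var}X_0''\le\frac1{2\pi\ln n}\int_{\{w>L\}}w\ln^2w\,d\lambda=o(1/\ln n),$$
so $u\sqrt\delta\to0$. Put $Y_{n,i}=h_u(X_i')+h_{u'}(-X_i')$ and $s^2=1-\delta$. As $h_u$ is
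monotone, for real $v$ we have
$$\E|h_u(X_0'+v)-h_u(X_0')|=\bigl|\oP((u-v)/s)-\oP(u/s)\bigr|
\le\frac{|v|}s\,\Phi'(u)\,e^{u|v|/s^2}.$$
Integrating over the law of $X_0''$ and using $\Phi'(u)=O(u/n)$, we get
$$\E|h_u(\widehat X_0)-h_u(X_0')|=O(u\sqrt\delta/n)=o(1/n).$$
The second term of \eqref{eqp} is treated in the same way, so $\sum_i\E|Y_{n,i}-p_{n,i}|\to0$.

By Theorem 1(i) of \cite{CDP}, inequality \eqref{eqH} holds for the coordinates of any centered
Gaussian vector whose covariance matrix is at most $\Lambda_n$ times its diagonal part, in the
sense of quadratic forms. The covariance matrix of $(X_1',\ldots,X_n')$ is at most $L$ times the
identity, and $\mathrm{Var}X_i'\ge\kappa^2/2$. As $Y_{n,i}$ is a function of $X_i'$, we may take
$\Lambda_n=2L/\kappa^2$. \QED

The last lemma is a form of the classical blocking argument; see \cite{LLR}. For fixed $k$ let
$K_s=\{(s-1)[n/k]+1,\ldots,s[n/k]\}$, $1\le s\le k$.

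\begin{lem}\label{leBlock}
Fix a level, and let $\xi_i=\xi_{n,i}$ be random variables with $0\le\xi_i\le\chi_i$. Suppose that
\begin{align}
&\lim_{n\to\infty}\Bigl(\E\prod_{i=1}^n(1-\xi_i)-\prod_{s=1}^k\E\prod_{i\in K_s}(1-\xi_i)\Bigr)=0
\quad\text{for every }k,\label{eqb1}\\
&\lim_{k\to\infty}\limsup_{n\to\infty}\,k\,\E(N(K_1)-1)_+=0 .\label{eqb2}
\end{align}
Then $\E\prod_{i=1}^n(1-\xi_i)-\exp(-\sum_{i=1}^n\E\xi_i)\to0$.
\end{lem}

\prooflem{leBlock} The expression $\prod_{i\in K_s}(1-\xi_i)-1+\sum_{i\in K_s}\xi_i$ is
non-decreasing in each $\xi_i\in[0,1]$. It therefore lies between $0$ and its value at
$\xi_i=\chi_i$, which is $(N(K_s)-1)_+$. Hence
$$\Bigl|\E\prod_{i\in K_s}(1-\xi_i)-\exp\Bigl(-\sum_{i\in K_s}\E\xi_i\Bigr)\Bigr|
\le\E(N(K_1)-1)_++(nq_n/k)^2 .$$
The two products over $s$ differ by at most $k$ times this bound. The indices outside the blocks
contribute at most $kq_n$ to $\sum_i\E\xi_i$. Let $n\to\infty$ and then $k\to\infty$. \QED

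\prooftheo{thRisk} The first sum in \eqref{eqRisk} is non-negative and its mean tends to $\tau_l$,
so it converges in $L^1$. It dominates the second sum, which therefore also converges in $L^1$,
and $0\le\Theta_l\le\tau_l$. Let $\ell=[\sqrt n]$ and
$$\theta_{n,l}=\E\{\Theta_l\mid\vps^\ell,\ X_j,\ j\le\ell\}.$$
This variable is $\mathcal O_{n,\ell}$-measurable. It tends to $\Theta_l$ in $L^1$ by martingale
convergence, since $\Theta_l$ is a function of $(\vX,\vps)$. Let $V_{n,l}$ be the variable $V$ of
Lemma \ref{lePoi} at the level $(x_l,y_l)$. By that lemma, for all uniformly bounded
$\mathcal O_{n,\ell}$-measurable $\xi_n$,
\begin{equation}\label{eqLost}
\E\{\xi_n(V_{n,l}-e^{-\theta_{n,l}})\}\to0,\qquad l=1,2 .
\end{equation}

Let $B_n$ be the event that none of $X_1,\ldots,X_n$ lies in $A_n^{(2)}$. We claim that for every
bounded random variable $W$,
\begin{equation}\label{eqRenyi}
\E\{W\,\mathbb I_{B_n}\}\to e^{-\tau_2}\E W .
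\end{equation}
Indeed, let $W_n=\E\{W\mid X_j,j\le\ell\}$. Lemma \ref{lePoi}, applied with all indicators equal
to zero and $\theta=\tau_2$, gives $\E\{W_n\mathbb I_{B_n}\}\to e^{-\tau_2}\E W$. Since
$W_n\to\E\{W\mid\vX\}$ in $L^1$ and $B_n$ is determined by $\vX$, the claim follows.

Let $U_n$ indicate that no recorded value among $X_1,\ldots,X_n$ lies in $A_n^{(2)}$. It is
$\mathcal O_{n,\ell}$-measurable, $P_n(\vps)=\E\{U_nV_{n,1}\}$ and $U_nV_{n,2}=\mathbb I_{B_n}$.
Use \eqref{eqLost} first with $l=1$, $\xi_n=U_n$, and then with $l=2$,
$\xi_n=U_ne^{\theta_{n,2}-\theta_{n,1}}$. This gives
\begin{equation}\label{eqCancel}
\begin{split}
P_n(\vps)&=\E\{U_ne^{-\theta_{n,1}}\}+o(1)
=\E\{U_nV_{n,2}\,e^{\theta_{n,2}-\theta_{n,1}}\}+o(1)\\
&=\E\{\mathbb I_{B_n}e^{\Theta_2-\Theta_1}\}+o(1).
\end{split}
\end{equation}
An application of \eqref{eqRenyi} finishes the proof. \QED

\prooftheo{thMain} \emph{Case (ii).} If $J_n\ge c>0$, then
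$\Delta_n(\Lambda_n(J_n+1))\le(1+1/c)\Delta_n(\Lambda_nJ_n)\to0$ at both levels. Apply Lemma
\ref{leInf} with $\eta_i=1$ and with $\eta_i=1-\varepsilon_i$. In view of \eqref{eqP}, the
assumptions of Theorem \ref{thRisk} hold with $\Theta_l=(1-\cP)\tau_l$. The limit of $P_n(\vps)$
is thus $\E\exp(-\cP\tau_2-(1-\cP)\tau_1)$, which is \eqref{eqHW}.

\emph{Case (i).} Every subsequence has a further subsequence along which either $\inf J_n>0$ or
$J_n\to0$. The first possibility has just been treated, so let $J_n\to0$. Take arbitrary
deterministic $\vb=\vb^{(n)}\in\{0,1\}^n$ and put
$$\xi_i=\beta_i\I{X_i\in A_n^{(2)}}+(1-\beta_i)\I{X_i\in A_n^{(1)}},$$
so that $P_n(\vb)=\E\prod_i(1-\xi_i)$. We apply Lemma \ref{leBlock} at the level $(x_2,y_2)$. Drop
the last $l_n$ indices of each block and the indices outside the blocks, and use condition $D$
$k-1$ times. This bounds the modulus of the difference in \eqref{eqb1} by
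$2k(l_n+1)q_n^{(2)}+(k-1)\alpha_n\to0$. Condition $D'$ gives \eqref{eqb2}, because
$(N-1)_+\le N(N-1)/2$. Since the vectors $\vb^{(n)}$ were arbitrary,
$$\max_{\vb\in\{0,1\}^n}\Bigl|P_n(\vb)-
\exp\Bigl(-q_n^{(2)}\sum_i\beta_i-q_n^{(1)}\sum_i(1-\beta_i)\Bigr)\Bigr|\to0 .$$
By Pinsker's inequality, $P_n(\vps)$ differs from $\sum_{\vb}\pk{\vps^n=\vb}P_n(\vb)$ by at most
$\sqrt{J_n/2}\to0$. Now \eqref{eqHW} follows from \eqref{eqP}.

\emph{The version in Remark c).} The argument for $J_n\to0$ is unchanged, so let $\inf J_n>0$. For
each $n$ keep $X_1,\ldots,X_n$, and redraw the other coordinates of $\vX$ from their conditional
law given these, conditionally independently of $\vps$. The new sequence has the law of $\vX$.
With respect to it, $\vps^n$ has the MAR property of Section 2 and mutual information
$I(\vps^n;X_1,\ldots,X_n)\le J_n$. Lemma \ref{leInf} and Lemma \ref{lePoi} with $\ell=0$ then give
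\eqref{eqLost} with $\theta_{n,l}=(1-S_n/n)\tau_l$, for all uniformly bounded functions $\xi_n$ of
$\vps^n$ and the recorded values among $X_1,\ldots,X_n$. This statement involves no redrawn
coordinate, so it holds for the original sequence. The proof of \eqref{eqRenyi} does not involve
$\vps$. Hence \eqref{eqCancel} gives the result as before. \QED

For the two converse statements we note the following. Suppose that \eqref{eqHW} holds at all
pairs of levels with a constant $\cP$. Letting $x_1\to\infty$ and $y_1\to-\infty$, so that
$\tau_1\to0$, we obtain at every level
\begin{equation}\label{eqOne}
\pk{\varepsilon_i\chi_i=0\text{ for all }1\le i\le n}\to e^{-\cP\tau}.
\end{equation}

\prooftheo{thMarkov} Sufficiency follows from Theorem \ref{thMain}(ii), Lemma \ref{leDec}(c) and
the inequality $\Delta_n(\Lambda J_n)\le\Lambda\Delta_n(J_n)$. The last assertion of the theorem
is the case $J_n=n$, since $\Delta_n(n)=\E\min(|W|,W^2)$ with $W=n(p_{n,0}-q_n)$.

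Conversely, let the budget be safe, let $r\ge1$ be the order of $\vX$, and fix a level. Relation
\eqref{eqb1} holds whenever $\xi_i\in[0,\chi_i]$ is a function of $X_{i-r},\ldots,X_{i+r}$: drop
the last $[\sqrt n]$ indices of each block and use $\rho$-mixing. Taking $\xi_i=\chi_i$ and using
\eqref{eqOne} for $\varepsilon_i\equiv1$, we get $\pk{N(K_1)=0}\to e^{-\tau/k}$. Hence
$$k\,\E(N(K_1)-1)_+\to k(\tau/k-1+e^{-\tau/k})\le\tau^2/(2k),$$
and \eqref{eqb2} holds. So Lemma \ref{leBlock} applies to all such $\xi_i$.

Suppose that $\Delta_{n_k}(J_{n_k})\ge c>0$ along a sequence $n_k$. We may assume that
$n_{k+1}\ge2kn_k$ and $J_{n_{k+1}}\ge2J_{n_k}$. Let $T$ be the set of positive multiples of $r+1$,
and let $T_k=T\cap(n_k/2,n_k]$. Put $\omega(z)=\max(-1,\min(z,1))$. For $i\in T_k$ let $\psi_i$ be
the variable $\omega(J_{n_k}(p_{n_k,i}-q_{n_k}))$ minus its mean, and let $\psi_i=0$ for all other
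$i$. Fix $\delta\in(0,1/4]$. Given $\vX$, let the indicators be independent, with
$$\varepsilon_i=1\quad(i\notin T),\qquad
\pk{\varepsilon_i=0\mid\vX}=\tfrac12+\delta\psi_i\quad(i\in T).$$
Each $\psi_i$ depends only on the values $X_j$ with $0<|j-i|\le r$. These are never lost, so
$\vps$ is MAR. By mixing, the covariance of $\varepsilon_i$ and $\varepsilon_j$ tends to zero
uniformly as $|i-j|\to\infty$. Hence \eqref{eqP} holds with $\cP=1-1/(2r+2)$.

The relative entropy of the Bernoulli law with mean $1/2+z$ with respect to that with mean $1/2$
is at most $4z^2$. Moreover $\E\psi_i^2\le2J_{n_k}q_{n_k}$ for $i\in T_k$, because
$\omega^2(z)\le|z|$. With $C=\sup_nnq_n$ we obtain
$$I_n\le4\delta^2\sum_{i\le n}\E\psi_i^2\le8C\delta^2\sum_{k:\,n_k<2n}J_{n_k}
\le16C\delta^2J_{2n}.$$
For small $\delta$ this is at most $J_n$ for all $n$, so \eqref{eqOne} must hold for $\vps$.

The probability in \eqref{eqOne} equals $\E\prod_i(1-\xi_i)$ with
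$\xi_i=\chi_i\pk{\varepsilon_i=1\mid\vX}$, and
$\E\xi_i=q_n\E\varepsilon_i-\delta\E\{\psi_i\chi_i\}$. Let $n=n_k$. For $i\in T_k$,
$$\E\{\psi_i\chi_i\}=\E\{\psi_ip_{n,i}\}
=\E\{(p_{n,i}-q_n)\,\omega(J_n(p_{n,i}-q_n))\}=\Delta_n(J_n)/n\ge c/n .$$
The earlier indices contribute at most $2n_{k-1}q_{n_k}\to0$ to $\sum_i|\E\{\psi_i\chi_i\}|$. Thus
$$\limsup_{k\to\infty}\sum_{i=1}^{n_k}\E\xi_i\le\cP\tau-\frac{\delta c}{2r+2}.$$
By Lemma \ref{leBlock} this contradicts \eqref{eqOne}. \QED

\prooftheo{thGauss} Put $b=\sqrt{2\ln n}$, $u=u_n(x)$, $\kappa^2=1-\sigma^2$ and
$\kappa_r^2=1-\sigma_r^2$. Conditionally on $X_i>u$, both $X_i-u$ and $X_i-b$ tend to zero in
probability.

\emph{Part (i).} Let $t=\Lambda_nJ_n$, with $\Lambda_n$ from Lemma \ref{leDec}(d). Then
\eqref{eqThr} holds with $t$ in place of $J_n$. By Theorem \ref{thMain}(ii) it suffices to prove
that $\Delta_n(t)\to0$. Let $p^+$ and $p^-$ be the two terms in \eqref{eqp} for $i=0$. Since
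$|p_{n,0}-q_n|\le\max(2p^+,2p^-,q_n)$,
$$\Delta_n(t)\le4n\E\varphi_t(p^+)+4n\E\varphi_t(p^-)+ntq_n^2 .$$
The last term is $O(t/n)$ and tends to zero. Further,
$$n\E\varphi_t(p^+)=n\E\{p^+\min(1,tp^+)\}=n\oP(u)\,\E\{\min(1,tp^+)\mid X_0>u\}.$$
We have $\widehat X_0=\kappa^2X_0+\kappa\sigma W$, with $W$ standard normal and independent of
$X_0$. Conditionally on $X_0>u$, therefore, $(u-\widehat X_0)/\sigma=\sigma b+O_{\mathbb P}(1)$.
As $\oP(z)\le e^{-z^2/2}$ for $z\ge0$,
$$\ln(tp^+)\le\ln t-\sigma^2\ln n+O_{\mathbb P}(\sqrt{\ln n})\to-\infty$$
in conditional probability. Hence $n\E\varphi_t(p^+)\to0$. The same holds for $p^-$ by symmetry.

\emph{Part (ii) and necessity in (iii).} As $f$ is not constant, there is $h\ge1$ with
$\gamma:=|\rho_h|/2>0$. As $\rho_j\to0$, there is an integer $R\ge h$ with $|\rho_j|\le\gamma/2$
for $|j|>R$. Put $r=[n^{\gamma^2/8}]$. Suppose that the hypothesis of (ii) holds, or that the
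additional assumption of (iii) holds and \eqref{eqThr} fails. In both cases there is $K>0$ such
that, for infinitely many $n$,
\begin{equation}\label{eqJ}
\ln J_n\ge\sigma_r^2\ln n-K\sqrt{\ln n}.
\end{equation}

We first define a mechanism on $(n/2,n]$ for one large $n$ satisfying \eqref{eqJ}. Place in this
interval as many disjoint blocks of $4r$ consecutive integers as possible, and call the $2r$
middle indices of each block \emph{central}. There are $(1+o(1))n/4$ central indices. For a central
index $i$ of a block $B$ let $\widehat X_i^{(r)}=\E\{X_i\mid X_j,\ 0<|j-i|\le r\}$ and
$$E_i=\bigl\{\widehat X_i^{(r)}>\kappa_r^2b+K\bigr\}\cap\bigl\{|X_{i+h}|>\gamma b\bigr\}\cap
\bigl\{|X_j|\le\gamma b\text{ for all }j\in B\text{ with }|j-i|>R\bigr\}.$$
This event is determined by $X_j$, $j\in B\setminus\{i\}$. If $E_i$ and $E_{i'}$ occur in the same
block, then $|i+h-i'|\le R$. So at most $2R+1$ of these events occur in any block. Given $\vX$, we
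can thus delete at most one index from each block, independently over the blocks, choosing the
central index $i$ with probability $\mathbb I_{E_i}/(2R+1)$.

Since $\widehat X_i^{(r)}$ has variance $\kappa_r^2$,
$$\pk{\varepsilon_i=0}\le\oP(\kappa_rb+K/\kappa_r)\le s_n:=n^{\sigma_r^2-1}e^{-Kb}.$$
By \eqref{eqJ}, the entropies of the indicators in $(n/2,n]$ sum to at most
$$ns_n\ln(e/s_n)=O\bigl(J_n\,e^{-(\sqrt2-1)K\sqrt{\ln n}}\,\ln n\bigr)=o(J_n).$$
Let $C=\sup_nJ_{2n}/J_n$. Choose $n_k$, $k\ge1$, satisfying \eqref{eqJ} and $n_{k+1}\ge2n_k$, such
that the left-hand side above is at most $2^{-k}J_{n_k}/C$ for $n=n_k$. Run the mechanism on every
interval $(n_k/2,n_k]$, independently given $\vX$, and record all other values. Then
$$I_n\le\sum_{k:\,n_k<2n}2^{-k}J_{n_k}/C\le J_n\quad\text{for all }n,$$
and the same bound holds for $\E(n-S_n)$. Since $s_n\to0$, \eqref{eqP} holds with $\cP=1$.

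To check MAR, fix any $n$ and $\vb\in\{0,1\}^n$. The probability $\pk{\vps^n=\vb\mid\vX}$ vanishes
unless all zeros of $\vb$ are central and lie in different blocks. In that case it is a product
over the blocks. A block $B$ containing a zero $i$ contributes $\mathbb I_{E_i}/(2R+1)$, which is a
function of $X_j$, $j\in B\setminus\{i\}$. A block $B$ containing no zero contributes a function
of $X_j$, $j\in B$. So no factor depends on an $X_i$ with $\beta_i=0$.

Now let $n=n_k\to\infty$, fix $x$, and condition on $X_i>u$ for a central $i\in(n/2,n]$. We have
$\widehat X_i^{(r)}=\kappa_r^2X_i+\kappa_r\sigma_rW$, with $W$ standard normal and independent of
$X_i$. So the conditional probability of the first event in $E_i$ tends to
$\oP(K/(\kappa\sigma))$. Next write $X_j=\rho_{j-i}X_i+W_j$, where the $W_j$ are centered Gaussian
with variance at most one and independent of $X_i$. Since $|\rho_h|=2\gamma$, the conditional
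probability of the second event tends to one. On $\{0<X_i\le b+1\}$ the third event can fail only
if $\max_{j\in B}|W_j|>\gamma(b-1)/2$, which has probability at most
$$8r\,e^{-\gamma^2(b-1)^2/8}=n^{-\gamma^2/8+o(1)}.$$
Hence $\pk{E_i\mid X_i>u}\to\oP(K/(\kappa\sigma))$, uniformly over the central $i$.

Let $N$ be the number of $1\le i\le n$ with $X_i>u$, let $N'$ be the number of these that are
lost, and put $\nu=e^{-x}$. Then $\E N\to\nu$, and we have shown that
$$\liminf_{k\to\infty}\E N'\ge c\nu,\qquad c=\frac{\oP(K/(\kappa\sigma))}{4(2R+1)}>0,$$
where $c$ does not depend on $x$. Suppose that the budget were safe. Apply \eqref{eqOne} to $\vps$
and to $\varepsilon_i\equiv1$, and let $y\to-\infty$. It follows that both $\pk{M_n(\vps)\le u}$
and $\pk{M_n\le u}$ tend to $e^{-\nu}$. Thus $\pk{M_n(\vps)\le u<M_n}\to0$ and
$\E(N-1)_+\to\nu-1+e^{-\nu}\le\nu^2/2$. On the other hand,
$$\pk{M_n(\vps)\le u<M_n}\ge\pk{N=N'=1}\ge\E N'-2\E(N-1)_+ .$$
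The lower limit of the right-hand side is at least $c\nu-\nu^2$, which is positive for large $x$.
This contradiction shows that the budget is not safe.

\emph{The H\"older criterion in (iii).} Let $\|\cdot\|$ be the norm of $L^2(f\,d\lambda/2\pi)$,
and let $g=\sigma^2/f$, which has average one over $[-\pi,\pi]$. A trigonometric polynomial $Q$
with constant term one satisfies $\langle Q,g\rangle=\sigma^2=\|g\|^2$. If its degree is at most
$r$, then
$$\sigma_r^2\le\|Q\|^2=\sigma^2+\|Q-g\|^2 .$$
Let $\alpha\in(0,1)$ be a H\"older exponent of $f/(1+f)$, and put $M=r^{\alpha/4}$ and
$g_M=\min(g,M)$. Then $g_M$ is a function of $f/(1+f)$ with Lipschitz constant $O(M^2)$. So its
Fej\'er mean $Q_r$ of degree $r$ satisfies
$$\sup|Q_r-g_M|=O(M^2r^{-\alpha})=O(r^{-\alpha/2}).$$
By \eqref{eqSpec}, $\delta_r:=\frac1{2\pi}\int_{\{g>M\}}g\,d\lambda=O(\ln^{-2}r)$. We have
$\|g-g_M\|^2\le\sigma^2\delta_r$, and the constant term of $Q_r$ lies in $[1-\delta_r,1]$. Raising
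this term to one, we obtain a polynomial $Q$ with $\|Q-g\|^2=O(\ln^{-2}r)$, which is more than
required. \QED

\end{document}
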